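\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\h}{{\mathcal H}}
\newcommand{\g}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\sq}{{\mathsf q}}
\newcommand{\sh}{{\mathsf h}}
\newcommand{\sy}{{\mathsf y}}
\newcommand{\sv}{{\mathsf v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
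\newcommand{\nor}[1]{\lVert#1\rVert}

\title{Neural Actor-Critic Methods for Fully Nonlinear HJB Equations with Regular Solutions: Global Convergence under Time-Tilted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the neural actor-critic method of Cohen, Hebner, Jiang and Sirignano converges for a class of fully nonlinear finite-horizon Hamilton--Jacobi--Bellman (HJB) equations, provided that time is sampled from a sufficiently steep exponential law and the actor learns sufficiently faster than the critic. The horizon is arbitrary, the diffusion may be controlled and degenerate, and the controlled generators need not be monotone. The Hamiltonian must be quantitatively unimodal in the control only at the true value function. We also assume bounds on derivatives in the control, a coverage condition for the optimal dynamics, and that the value function, the optimal control and its linear response lie in the kernel spaces of the networks. The last two conditions are automatic for smooth problems with smooth solutions on bounded domains, given a suitable initialization. The infinite-width flow then converges in the last iterate. For finite networks trained by stochastic gradient steps, the averaged iterates reach accuracy $\eps$ with width and number of steps polynomial in $1/\eps$. On $\R^d$ the cost is also polynomial in $d$ whenever the constants in these assumptions stay bounded and a second moment grows polynomially. Adding one input to the networks extends the convergence to smooth, uniformly elliptic stationary problems with unimodal Hamiltonians, for every discount rate. An example shows that with uniform sampling of time the flow can diverge.
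\end{abstract}

\section{Introduction}

\subsection{Stochastic optimal control}

Consider a diffusion
\[
dX_s=b(s,X_s,u_s)\,ds+\Phi(s,X_s,u_s)\,dW_s
\]
with controls in $\R^k$, stopped at time $T$ or on leaving a domain $\cO\subseteq\R^d$. The controller pays a running cost $c$ and a final cost $g$, discounted at rate $\gamma\ge0$. Write $z=(s,x)\in\Omega=(0,T)\times\cO$ and
\[
\ell=\big(b,\tfrac12\Phi\Phi^\intercal\big),\qquad Jf=(\nabla_xf,\nabla_x^2f),\qquad H(a,f)(z)=\ell(z,a)\cdot Jf(z)+c(z,a).
\]
For a feedback control $u$, let
\begin{equation}\label{operator}
\g^uf=\vartheta(s)\,\partial_sf+H(u,f)-\gamma f .
\end{equation}
The clock speed $\vartheta$ equals $1$ for the problem just described. We will use $\vartheta(s)=\nu s$ to treat stationary problems. The HJB equation is
\begin{equation}\label{hjb}
\inf_{a\in\R^k}\g^aV=0\ \text{ in }\Omega,\qquad V=g\ \text{ when $s=T$ or $x\in\partial\cO$}.
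\end{equation}
Under the usual hypotheses of the verification theorem, a classical solution is the value function and the minimizer $u^*$ is an optimal feedback \cite{Pham}.

Cohen, Hebner, Jiang and Sirignano \cite{CHJS} solve such equations with two neural networks. The critic $Q$ has the boundary condition built in and follows the biased gradient of \cite{QPDE}. The actor $U$ descends the integral of $H(U,Q)$. Both sample from a fixed measure $\mu$ chosen by the user. The method performs well in up to 200 dimensions, and its wide-network limit is identified in \cite{CHJS} as
\begin{equation}\label{flow}
\frac{dQ_t}{dt}=\omega_t\,\B\g^{U_t}Q_t,\qquad \frac{dU_t}{dt}=-\alpha_t\,\A\,\partial_aH(U_t,Q_t),\qquad (Q_0,U_0)=(\overline g,0).
\end{equation}
Here $t$ is training time, $\A$ and $\B$ are kernel operators on $L^2(\mu)$, and $\overline g$ extends $g$. If every critical point of $H(\cdot,Q)$ is a minimizer for every $Q$, then fixed points of \eqref{flow} solve the control problem. Whether the flow converges is left open in \cite{CHJS}, with the suggestion that it may do so when the operators $\g^u$ are strongly monotone, uniformly in $u$.

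\subsection{Challenges for a convergence proof}

The critic does not descend any loss, so the natural approach is an energy estimate for the error $e=Q-V$. Three things obstruct it.
\begin{itemize}
\item The measure $\mu$ is unrelated to the controlled process. As with off-policy temporal difference learning \cite{TVR}, the critic can be unstable even when the actor is exactly optimal.
\item When the diffusion is controlled, the actor responds to $\nabla_x^2e$ and feeds this response back to the critic. The energy estimate controls at most one derivative of $e$, and none if the diffusion degenerates.
\item An inaccurate critic can make $H(\cdot,Q)$ non-convex even when $H(\cdot,V)$ is convex. The failure of the method on Problem 2A of \cite{CHJS} is attributed there to this effect.
\end{itemize}

We show that the freedom to choose $\mu$ overcomes all three. Sampling $s$ with density proportional to $e^{\lambda s}$ adds $\frac\lambda2\nor{e}_{L^2(\mu)}^2$ to the dissipation. It does not change the kernel norms of $e$ and $u^*$, which do not depend on $\mu$.

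A term of order zero would seem too weak to absorb second derivatives. It suffices if the actor is compared with the \emph{linearized greedy response} to the current critic, instead of with $u^*$. The critic's error then enters the remainders only through $|Je|^2$, including where the Hamiltonian is non-convex. An endpoint interpolation inequality bounds the $L^2$ norm of $|Je|^2$ by $C\nor{e}_{C^4}\nor{e}_{L^2}$, and the $C^4$ norm is controlled by the kernel norm, which is the energy itself. The estimate therefore closes for large $\lambda$, however large the initial error is.

\subsection{Features of this paper}

Our standing hypotheses are Assumptions \ref{as_domain}--\ref{as_rep}. They ask for a classical solution at which the Hamiltonian is unimodal, bounded derivatives in the control, coverage of the optimal dynamics by the sampling measure, and representability of $V$, $u^*$ and the linearized response in the kernel spaces. For sufficiently large $\lambda$ we prove the following.
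\begin{itemize}
\item The flow \eqref{flow} converges to $(V,u^*)$, for example with a constant actor rate and a small Robbins--Monro critic rate (Theorem \ref{thm_flow}). No ellipticity is needed, and no convexity-type condition is placed on $H(\cdot,Q)$ for $Q\neq V$.
\item The implementable algorithm, with finite width, discrete steps, one sample per step and all weights trained, reaches an averaged critic error $O(\eps)$ in $O(D^2\eps^{-5})$ steps with polynomial width (Theorem \ref{thm_sgd}). Here $D^2$ is a second moment. On $\R^d$ the remaining constants depend only on the bound $K$ in the assumptions and on the confidence level. Section \ref{sec_p1} gives fully nonlinear problems with $K=O(1)$ and $D=O(d)$.
\item Smooth, uniformly elliptic stationary exit-time problems can be solved for every $\gamma\geq0$ by giving the networks a clock as an extra input (Theorem \ref{thm_stat}). Here the hypotheses concern only the coefficients, and they include unimodality of the Hamiltonian for all critics.
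\end{itemize}
Uniform sampling of time, used in the finite-horizon experiments of \cite{CHJS}, can make the flow diverge under the same standing hypotheses (Proposition \ref{prop_div}).

The results have limits. The threshold for $\lambda$ depends on norms of the unknown solution, and passing to an error measured uniformly in time costs a factor $e^{\lambda T/2}$. Non-smooth viscosity solutions are not covered. Neither are covariances that grow quadratically in the control, as in the regulator and Merton benchmarks of \cite{CHJS}. The stationary result is for fixed dimension.

\section{Review of Convergence Results for Neural HJB Solvers}

\subsection{Wide networks}
Convergence of the biased-gradient flow for a single strongly monotone operator, without an actor, is proved in \cite{QPDE}. For residual minimization, global convergence is known for linear equations \cite{JSC} and for a class of semilinear elliptic equations \cite{SSC}. These results concern exact gradient flows. For HJB equations, Nakano \cite{Nakano} bounds the error in terms of the training loss, and Cipriani and Schmocker \cite{CS} analyze stochastic gradient descent assuming a Polyak--{\L}ojasiewicz inequality for the loss. We make no assumption on the loss landscape or on the training trajectory. We are not aware of an earlier polynomial bound on the cost of training networks to solve HJB equations with controlled, degenerate diffusion.

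\subsection{Reinforcement learning}
Zhou and Lu \cite{ZL} prove convergence of an actor-critic flow in function space, without the kernels that networks introduce. Mou \cite{Mou} obtains finite-sample guarantees for a model-free fitted $q$-learning method from Hilbert-space positivity of Bellman operators. That argument is close in spirit to ours, but its diffusion is uniformly elliptic and uncontrolled. Making the actor faster than the critic was studied for tabular problems in \cite{BBG}. The stabilizing effect of indexing value functions by the remaining horizon was observed in discrete time in \cite{FHTD}.

\subsection{Techniques taken from earlier work}
Exponential weights in time are a classical device for evolution equations \cite{Bielecki}. Weighting a residual towards the initial data is the causal training heuristic of \cite{WSP}. Our finite-width argument combines a one-point monotonicity estimate, as in neural temporal difference learning \cite{Cai}, with the operator approach to random features of \cite{Bach}. Lemma \ref{lem_ridge} is a form of the ridgelet representation \cite{SM}. The main new ingredient is Proposition \ref{prop_key}.

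\section{The Algorithm and its Analysis}

We study \eqref{operator}--\eqref{hjb} with $\vartheta\equiv1$ or $\vartheta(s)=\nu s$, $\nu\in(0,1]$. The sampling measure is the probability measure
\begin{equation}\label{tilt}
\mu=\mu_\lambda=m(s)\,ds\otimes\rho(dx),\qquad
m(s)\propto\begin{cases}e^{\lambda s}&\text{if }\vartheta\equiv1,\\ s^{\lambda/\nu-1}&\text{if }\vartheta(s)=\nu s.\end{cases}
\end{equation}
In both cases $(\vartheta m)'=\lambda m$. Unmarked norms and inner products are those of $L^2(\mu)$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. We fix a constant $K\ge\max(1,T,\gamma)$.

\begin{assumption}[Domain]\label{as_domain}
One of the following holds.
\begin{itemize}
\item[(W)] $\cO=\R^d$ and $\rho=e^{-\Psi}dx$, where $\Psi$ is smooth and $\nor{\nabla^2\Psi}_{\rm op}\le K$. We set $\eta=T-s$.
\item[(B)] $\cO$ is bounded with smooth boundary and $\rho$ is uniform. We set $\eta=(T-s)\eta_0(x)$, where $\eta_0\in C^\infty(\overline\cO)$ is positive in $\cO$, and $\eta_0=0$, $\nabla\eta_0\ne0$ on $\partial\cO$.
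\end{itemize}
A function $\overline g\in C^{1,2}(\overline\Omega)$ with $\overline g=g$ on $\{\eta=0\}$ is given.
\end{assumption}

In case (B), all constants below may also depend on $\cO$ and $\eta_0$. Let $\cX$ be the Banach space of functions on $\overline\Omega$ that vanish on $\{\eta=0\}$ and for which the derivatives in
\[
\nor f_\cX=\sup|\partial_sf|+\sum_{j=0}^4\sup|\nabla_x^jf|
\]
are continuous and bounded.

\begin{assumption}[The Hamiltonian at the solution]\label{as_ham}
The coefficients $\ell,c$ are continuous, and of class $C^3$ in $a$. Equation \eqref{hjb} has a solution $V\in C^{1,2}(\overline\Omega)$ with a continuous minimizer $u^*$. The function $\zeta(z,a)=\g^aV(z)$ satisfies
\begin{equation}\label{secant}
(a-u^*(z))\cdot\partial_a\zeta(z,a)\ge K^{-1}|a-u^*(z)|^2\qquad\text{for all }z,a.
\end{equation}
The multilinear maps $\partial_a\ell$, $\partial_a^2\ell$, $\partial_a^2\zeta$ and $\partial_a^3\zeta$ have norm at most $K$.
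\end{assumption}

Condition \eqref{secant} is the restricted secant inequality of optimization \cite{KNS}, which is weaker than strong convexity. Some such condition is needed. If $\ell$ does not depend on $a$ and $a=0$ is a spurious critical point of $c$, then the actor in \eqref{flow} never moves.

\begin{assumption}[Coverage]\label{as_cover}
Let $\ell^*(z)=\ell(z,u^*(z))$ and $\bar z=(s,x,1)$. There is $D\ge1$ such that, for every $s$ and every $f\in\cX$,
\[
\int_\cO f\,(\ell^*\cdot Jf)\,d\rho\le K\int_\cO f^2\,d\rho,\qquad \int_\cO\big(|\ell^*|^2+|\bar z|^2\big)\,d\rho\le D^2 .
\]
\end{assumption}

This involves only the optimal control, and the constant on the right is positive and arbitrary. Write $\ell^*=(b^*,\Sigma^*)$ and identify $\rho$ with its density. Since $f\,\ell^*\cdot Jf\le\frac12\ell^*\cdot J(f^2)$, the first inequality holds whenever we may integrate by parts and
\begin{equation}\label{fp}
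\sum_{i,j}\partial_{ij}(\Sigma^*_{ij}\rho)-\sum_i\partial_i(b^*_i\rho)\le2K\rho .
\end{equation}

\subsection{The algorithm}

Fix $\beta\in[\frac12,1)$. The critic and the actor are
\[
Q_\phi(z)=\overline g(z)+\frac{\eta(z)}{N^\beta}\sum_{i=1}^Nq^i\sigma(\xi^i\cdot\bar z),\qquad
U_\theta(z)=\frac1{N^\beta}\sum_{i=1}^Nh^i\sigma(\tilde\xi^i\cdot\bar z),
\]
with parameters $\phi=(q^i,\xi^i)_i$ and $\theta=(h^i,\tilde\xi^i)_i$, where $q^i\in\R$ and $h^i\in\R^k$. We split $\xi=(w,\mathsf b)\in\R^{d+1}\times\R$ into weights and bias. At step $j$ we draw a fresh point $Z_j\sim\mu$ and set
\begin{equation}\label{sgd}
\begin{split}
\phi_{j+1}&=\phi_j+\omega N^{2\beta-1}\,\g^{U_j}Q_j(Z_j)\,\nabla_\phi Q_j(Z_j),\\
\theta_{j+1}&=\theta_j-\alpha N^{2\beta-1}\,\partial_aH(U_j,Q_j)(Z_j)\cdot\nabla_\theta U_j(Z_j),
\end{split}
\end{equation}
where $Q_j=Q_{\phi_j}$ and $U_j=U_{\theta_j}$. These are the updates of \cite{CHJS}, performed simultaneously and without gradient clipping. There is no projection or regularization. Unlike \cite{CHJS}, we let the two networks have different initial laws.

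\begin{assumption}[Initialization]\label{as_net}
The activation $\sigma\in C^4(\R)$ and its first four derivatives are bounded by $K$. Initially $q^i=0$ and $h^i=0$, and the $\xi^i\sim\pi$ and $\tilde\xi^i\sim\tilde\pi$ are all independent, with $\E_\pi|w|^8\le K$.
\end{assumption}

Write $\sigma_\xi(z)=\sigma(\xi\cdot\bar z)$. With this initialization, $\A$ and $\B$ in \eqref{flow} are the integral operators on $L^2(\mu)$ with kernels
\[
A(z,z')=\E_{\tilde\pi}[\sigma_\xi(z)\sigma_\xi(z')],\qquad B(z,z')=\eta(z)\eta(z')\,\E_\pi[\sigma_\xi(z)\sigma_\xi(z')],
\]
and $\A$ acts on each coordinate. The corresponding reproducing kernel Hilbert spaces are
\[
\h_A=\Big\{\int h(\xi)\sigma_\xi\,d\tilde\pi:h\in L^2(\tilde\pi;\R^k)\Big\},\qquad
\h_B=\Big\{\eta\int q(\xi)\sigma_\xi\,d\pi:q\in L^2(\pi)\Big\}.
\]
The norms $\nor\cdot_A$ and $\nor\cdot_B$ are the least $L^2$ norm of a representing coefficient.

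By \eqref{secant}, $M(z)=\partial_a^2\zeta(z,u^*(z))\succeq K^{-1}I$. Define the \emph{response operator}
\[
\cP f(z)=M(z)^{-1}\big(\partial_a\ell(z,u^*(z))\cdot Jf(z)\big).
\]
To first order in $f$, the critical point of $H(\cdot,V+f)$ near $u^*$ is $u^*-\cP f$.

\begin{assumption}[Representability]\label{as_rep}
We have $\nor{V-\overline g}_B\le K$, $\nor{u^*}_A\le K$, and $\nor{\cP f}_A\le K\nor f_B$ for all $f\in\h_B$.
\end{assumption}

None of these assumptions involves $\lambda$. Nothing is assumed about the value functions of suboptimal controls, or about the exact greedy controls of inaccurate critics. In fixed dimension, coverage and representability follow from smoothness.

\begin{proposition}[Smooth solutions]\label{prop_smooth}
Suppose that Assumptions \ref{as_domain}(B) and \ref{as_ham} hold, that $\ell,c$ are smooth on $\overline\Omega\times\R^k$, and that $V,\overline g\in C^{6d+24}(\overline\Omega)$. Let $\sigma\in C_b^\infty(\R)$ be non-constant, and take
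\begin{equation}\label{laws}
\pi(d\xi)\propto(1+|\xi|)^{-5d-19}d\xi,\qquad\tilde\pi(d\xi)\propto(1+|\xi|)^{-d-3}d\xi .
\end{equation}
Then the bounds in Assumptions \ref{as_cover}--\ref{as_rep} hold for some finite $K$ and $D$.
\end{proposition}
\begin{proof}See Section \ref{sec_proofs}.\end{proof}

\subsection{Convergence of the limit training dynamics}

\begin{theorem}[Global convergence of the flow]\label{thm_flow}
Under Assumptions \ref{as_domain}--\ref{as_rep}, there are $\lambda_0$ and $C_0$, depending only on $K$, with the following property. Let $\lambda\ge\lambda_0$. Let $\alpha_t,\omega_t$ be positive $C^1$ rates such that $\alpha_t/\omega_t$ is nondecreasing and
\[
\frac{\alpha_0}{\omega_0}\ge C_0,\qquad\int_0^\infty\omega_t\,dt=\infty,\qquad\int_0^\infty\frac{\omega_t^2}{\alpha_t}\,dt\le\frac1{C_0D^2}.
\]
Then \eqref{flow} has a unique global solution in $(\overline g+\h_B)\times\h_A$. It satisfies $\int_0^\infty\omega_t\nor{Q_t-V}^2dt\le 2K^2+4$ and
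\[
\lim_{t\to\infty}\Big(\nor{Q_t-V}+\nor{J(Q_t-V)}+\nor{U_t-u^*}\Big)=0 .
\]
Moreover, $\nabla_x^j(Q_t-V)\to0$ locally uniformly on $\overline\Omega$ for $0\le j\le3$.
\end{theorem}
\begin{proof}See Section \ref{sec_proofs}.\end{proof}

For instance, one may take $\alpha_t=1$ and $\omega_t=\omega_0(1+t)^{-\iota}$, with $\iota\in(\frac12,1]$ and $\omega_0$ small.

\subsection{Finite networks and stochastic gradients}

Comparing the networks with \eqref{flow} by Gronwall's inequality would require a width exponential in the training time. We apply the energy estimate directly to \eqref{sgd} instead.

\begin{theorem}[Polynomial training cost]\label{thm_sgd}
Let Assumptions \ref{as_domain}--\ref{as_rep} hold and let $\kappa\in(0,1)$. There are $\lambda_0,C_0,C_1$, depending only on $K$ and $\kappa$, with the following property. For $\lambda\ge\lambda_0$ and $0<\eps\le1/C_0$, run \eqref{sgd} for $n$ steps with
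\[
\alpha=\eps,\qquad\omega=\frac{\eps^3}{D^2},\qquad n=\Big\lfloor\frac{D^2}{C_0\,\eps^5}\Big\rfloor,\qquad N^{1-\beta}\ge\frac{C_1D^4}{\eps^5}.
\]
With probability at least $1-\kappa$, the averages $\widehat Q=\frac1n\sum_{j<n}Q_j$ and $\widehat U=\frac1n\sum_{j<n}U_j$ satisfy $\nor{\widehat Q-V}_\cX\le C_1$ and
\[
\nor{\widehat Q-V}+\nor{J(\widehat Q-V)}^2+\nor{\widehat U-u^*}^2\le C_1\eps .
\]
\end{theorem}
\begin{proof}See Section \ref{sec_proofs}.\end{proof}

\begin{remark}
When $\vartheta\equiv1$, we have $\nor f_{L^2(\mu_0)}\le e^{\lambda T/2}\nor f$, where $\mu_0$ is uniform in time. Each step needs one evaluation of the coefficients and their control derivatives, and a number of operations polynomial in $N,d,k$. Hence, for a family of type (W) with $K$ bounded and $D,k$ polynomial in $d$, the choice $\lambda=\lambda_0$ gives accuracy $\eps$ in $L^2(\mu_0)$ at a cost polynomial in $d$ and $1/\eps$.
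\end{remark}

\subsection{Stationary problems}

The theory in \cite{CHJS} is formulated for the exit-time equation
\begin{equation}\label{stat}
\inf_a\{\ell(x,a)\cdot JV+c(x,a)\}-\gamma V=0\ \text{ in }\cO,\qquad V=\overline g\ \text{ on }\partial\cO .
\end{equation}
This has no time variable to tilt, so we supply one.

\begin{assumption}\label{as_stat}
The domain is as in (B), $\gamma\ge0$, and $\overline g\in C^\infty(\overline\cO)$. The cost $c$ is smooth, the functions $\ell$, $\nabla_xc$ and $\partial_a^2c$ belong to $C_b^\infty(\overline\cO\times\R^k)$, and $\Phi\Phi^\intercal$ is uniformly positive definite. For each $(x,p)$ there is $\hat a=\hat a(x,p)$ such that
\[
(a-\hat a)\cdot\partial_a\big(\ell(x,a)\cdot p+c(x,a)\big)\ge m_0|a-\hat a|^2\qquad\text{for all }a,
\]
where $m_0>0$ is uniform for $(x,p)$ in bounded sets.
\end{assumption}

The last condition is a quantitative strengthening of the first-order sufficiency assumed in \cite{CHJS}. It holds, for example, for $\ell=\ell_0(x)+\sum_i\ell_i(x)\tanh a_i$ and $c=c_0(x)+|a|^2$. Indeed the coordinates separate, and for each real $y$ the function $2a+y\cosh^{-2}a$ has a single zero, which is simple, and is asymptotic to $2a$.

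Take $T=1$ and $\vartheta(s)=\nu s$. The time left until the clock reaches $1$ is $\tau=-\nu^{-1}\log s$, so the face $s=0$ corresponds to an infinite horizon. Fix a smooth $\varsigma(\tau)\in[0,1]$ equal to $0$ for $\tau\le1$ and to $1$ for $\tau\ge2$. The \emph{lifted problem} is \eqref{hjb} with boundary data $\overline g$ and coefficients
\[
\tilde\ell=\varsigma\,\ell(x,a)+(1-\varsigma)\,\ell(x,0),\qquad
\tilde c=c(x,a)-(1-\varsigma)\Big(\ell(x,0)\cdot J\overline g+\min_{a'}c(x,a')-\gamma\overline g\Big).
\]
The cutoff makes the data compatible at the corner $\{1\}\times\partial\cO$. It uses the minimum of the running cost, but nothing about the solution.

\begin{theorem}[Stationary equations]\label{thm_stat}
Let Assumption \ref{as_stat} hold, and choose the networks as in Proposition \ref{prop_smooth}. Then \eqref{stat} has a smooth solution $V$. For all sufficiently small $\nu$, the lifted problem satisfies Assumptions \ref{as_domain}--\ref{as_rep}, and its solution and minimizer equal $V$ and $\hat a(\cdot,JV)$ at $s=0$. When the algorithm is applied to the lifted problem:
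\begin{enumerate}
\item With $\lambda$ and rates as in Theorem \ref{thm_flow}, $Q_t(0,\cdot)\to V$ in $C^3(\overline\cO)$, and $U_t$ converges in $L^2(\mu)$ to the lifted minimizer.
\item With parameters as in Theorem \ref{thm_sgd}, $\nor{\widehat Q(0,\cdot)-V}_{C^2(\overline\cO)}\le C\eps^{1/(d+2+\lambda/\nu)}$ with probability at least $1-\kappa$, where $C$ does not depend on $\eps$ or $N$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec_proofs}.\end{proof}

\section{Constructed Control Problems}

We use the construction of \cite{CHJS}: prescribe $\ell$, $V$ and $\zeta$, and define $c=\zeta-\partial_sV-\ell\cdot JV$. In both problems $\cO=\R^d$, $\vartheta\equiv1$, $T=k=1$, $\gamma=0$ and $\overline g=0$.

\subsection{Problem 1 (constants independent of the dimension)}\label{sec_p1}

Let $\sigma=\cos$, with biases uniform on $[0,2\pi]$ and independent of the weights. The critic's weight $w$ has any symmetric law on the unit ball of $\R^{d+1}$. The actor's weight is the sum of a Poisson(1) number of independent copies of $w$, plus an independent Cauchy variable in the time coordinate. With $\mathsf k(z,z')=\E\cos(w\cdot(z-z'))$, the kernels are
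\[
B=\tfrac12(1-s)(1-s')\,\mathsf k,\qquad A=\tfrac12e^{-|s-s'|}e^{\mathsf k-1}.
\]
Choose $f_1,f_2$ in the unit ball of the kernel space $\h_{\mathsf k}$, and set
\[
V=(1-s)f_1,\qquad u^*=f_2,\qquad\zeta=\tfrac12(a-u^*)^2,\qquad\ell=(b_0,\Sigma_0)+\ell_1\sin a .
\]
Here $b_0$, $\Sigma_0$ and $\ell_1=(b_1,\Sigma_1)$ are constant, with $|b_0|,\nor{\Sigma_0}_{\rm op},|\ell_1|\le1$ and $\Sigma_0\pm\Sigma_1\succeq0$. When $\Sigma_1\neq0$ the equation is fully nonlinear, and it may be degenerate. The function $H(\cdot,Q)$ has spurious local minima wherever $|\ell_1\cdot J(Q-V)|$ is large. Take $\Psi=(d^2+|x|^2)^{1/2}+\text{const}$.

We claim that Assumptions \ref{as_domain}--\ref{as_rep} hold with an absolute constant $K$ and with $D=O(d)$. Assumptions \ref{as_ham} and \ref{as_net} are immediate. We have $|\nabla\Psi|\le1$, $0\preceq\nabla^2\Psi\preceq I/d$, and $|\nabla_x^ju^*|\le1$ for every $j$. This gives (W) and \eqref{fp}. Integration by parts against the field $x(d^2+|x|^2)^{1/2}$ gives
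\[
\int|x|^2d\rho\le(d+1)\int(d^2+|x|^2)^{1/2}d\rho,
\]
so $D=O(d)$.

It remains to check Assumption \ref{as_rep}. We have $\cP(\eta f)=(1-s)\cos(f_2)\,\ell_1\cdot Jf$, and $f\mapsto\ell_1\cdot Jf$ is a Fourier multiplier of norm at most $\sqrt2$ on $\h_{\mathsf k}$. By the sum and product rules for kernels \cite{Aronszajn}, a product of $j$ elements of the unit ball of $\h_{\mathsf k}$ has norm at most $\sqrt{j!}$ in the space of $e^{\mathsf k}$. The functions $1$ and $1-s$ belong to the space of $e^{-|s-s'|}$, which is $H^1(0,1)$. Expanding the cosine and using $\sum_j\sqrt{(j+1)!}/j!<\infty$ proves the claim.

Theorem \ref{thm_sgd} thus solves these problems in $O(d^2\eps^{-5})$ steps.

\subsection{Problem 2 (uniform sampling of time)}

This is a continuous analogue of the off-policy instability in \cite{TVR}.

\begin{proposition}\label{prop_div}
There is a problem satisfying Assumptions \ref{as_domain}--\ref{as_rep}, with $H(\cdot,Q)$ strongly convex for every $Q$ and with $\pi,\tilde\pi$ of full support, for which the flow \eqref{flow} with $\lambda=0$ satisfies $\nor{Q_t-V}\to\infty$ whenever $\int_0^\infty\omega_t\,dt=\infty$.
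\end{proposition}

\begin{proof}
Take $d=1$, $\rho=\mathcal N(0,1)$, $\Phi=\sqrt2$, $b=-x+\Gamma\tanh x$, $V=(1-s)\tanh x$ and $\zeta=a^2/2$. Let $\sigma=\tanh$, $\tilde\pi=\mathcal N(0,I)$, and $\pi=(1-\iota)\delta_{(0,1,0)}+\iota\tilde\pi$ with $\iota\in(0,\frac12)$. Coverage holds because
\[
\int f\,(\ell^*\cdot Jf)\,d\rho=\int\big(-(\partial_xf)^2+\Gamma\tanh(x)\,f\,\partial_xf\big)d\rho\le\frac{\Gamma^2}4\int f^2d\rho .
\]
Also $\nor V_B\le\sqrt2$, $u^*=0$ and $\cP=0$, so all the assumptions hold.

The actor stays at $0$. The error $e=Q-V$ solves $\dot e=\omega_t\B Le$ with $e_0=-V$, where $L=\partial_s+\ell^*\cdot J$. The number $\varkappa=\ip V{LV}$ is affine in $\Gamma$ with positive slope. Fix $\Gamma$ so that $\varkappa>0$.

As $\iota\to0$, the bounded operator $\B L$ on $\cX$ converges in norm to $f\mapsto\ip V{Lf}V$. This operator has spectrum $\{0,\varkappa\}$, and $\varkappa$ is simple with eigenvector $V$. By continuity of Riesz projections, for small $\iota$ the operator $\B L$ has a simple real eigenvalue $\varkappa'>\varkappa/2$, the rest of its spectrum lies in the disc of radius $\varkappa/4$, and the projection of $V$ onto the eigenvector is nonzero. Hence $\exp(-\varkappa'\int_0^t\omega)\,e_t$ converges in $\cX$ to a nonzero function.
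\end{proof}

\section{Proofs of Results}\label{sec_proofs}

Until the end of the proof of Theorem \ref{thm_sgd}, Assumptions \ref{as_domain}--\ref{as_rep} are in force. In this part, $C$ denotes a constant that depends only on $K$, on $\kappa$ where it appears, and on $(\cO,\eta_0)$ in case (B). In particular $C$ does not depend on $\lambda$, $D$ or $N$.

Since $\nor{\eta\sigma_\xi}_\cX\le C(1+|w|)^4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{embed}
\nor f_\cX\le C\nor f_B,\qquad\sup|u|\le C\nor u_A .
\end{equation}
We also use the standard identities $\ip f{\B F}_B=\ip fF$ and $\ip u{\A F}_A=\ip uF$, valid for $F\in L^2(\mu)$.

\begin{lemma}[Endpoint interpolation]\label{lem_gn}
For $f\in\cX$, we have $\big\lVert\,|Jf|^2\big\rVert\le C\nor f_\cX\nor f$.
\end{lemma}

\begin{proof}
It suffices to prove the inequality in $L^2(\rho)$ for fixed $s$, then square and integrate. In case (B) this is the Gagliardo--Nirenberg inequality $\nor f_{W^{2,4}}^2\le C\nor f_{W^{4,\infty}}\nor f_{L^2}$ \cite{Nirenberg}. In case (W) we need a constant independent of $d$. Write $\nor\cdot_r$ for the norm of $L^r(\rho)$.

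The adjoint of $\nabla$ acts on tensor fields by $\nabla^*F=\sum_i(-\partial_iF_i+\partial_i\Psi\,F_i)$. It satisfies
\[
\partial_j\nabla^*F=\nabla^*\partial_jF+\sum_i\partial_{ij}\Psi\,F_i .
\]
For $F\in C_c^\infty$ it follows that
\[
\nor{\nabla^*F}_2^2=\sum_{i,j}\int\big(\partial_iF_j\cdot\partial_jF_i+\partial_{ij}\Psi\,F_i\cdot F_j\big)d\rho\le\nor{\nabla F}_2^2+K\nor F_2^2 .
\]
Applying this bound to each $\partial_jF$ and to $\nabla^*F$, and using the commutation relation again, gives $\nor{\nabla^*\nabla^*F}_2\le C\sum_{i\le2}\nor{\nabla^iF}_2$. After cutting off and mollifying $F$, we obtain
\begin{equation}\label{ibp}
\Big|\int\nabla^jY\cdot F\,d\rho\Big|\le C\nor Y_2\sum_{i=0}^j\nor{\nabla^iF}_2,\qquad j=1,2,
\end{equation}
for all tensor fields $Y,F\in C_b^j$.

Let $S=\nor f_\cX$ and $f_j=\nabla^jf$. We use \eqref{ibp} three times.
\begin{enumerate}
\item Take $j=1$, $Y=f$ and $F=|f_1|^2f_1$. Then $\nor{f_1}_4^4\le CS\nor f_2\nor{f_1}_4^2$.
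\item Take $j=1$, $Y=|f_3|^2f_2$ and $F=|f_3|^4f_3$. Then $\nabla Y\cdot F\ge|f_3|^8-2S|f_2||f_3|^6$ and $|F|+|\nabla F|\le6S|f_3|^4$. H\"older's inequality gives $\nor{f_3}_8^8\le CS\nor{f_2}_4\nor{f_3}_8^6$, so $\nor{f_3}_8^2\le CS\nor{f_2}_4$.
\item Take $j=2$, $Y=f$ and $F=|f_2|^2f_2$. Then $\sum_{i\le2}|\nabla^iF|\le C(S|f_2|^2+|f_2||f_3|^2)$. By the previous step,
\[
\nor{f_2}_4^4\le C\nor f_2\big(S\nor{f_2}_4^2+\nor{f_2}_4\nor{f_3}_8^2\big)\le CS\nor f_2\nor{f_2}_4^2 .
\]
\end{enumerate}
Thus $\nor{f_1}_4^2+\nor{f_2}_4^2\le CS\nor f_2$.
\end{proof}

Let $Lf=\vartheta\partial_sf+\ell^*\cdot Jf-\gamma f$ be the linear part of $\g^{u^*}$, and let $\cD(f)=-\ip f{Lf}$.

\begin{lemma}[Dissipation]\label{lem_diss}
For $f\in\cX$, we have $\cD(f)\ge(\lambda/2-K)\nor f^2$. If $\lambda\ge2K+2$, then
\[
|\ip\varphi{Lf}|\le CD\nor\varphi_\cX\,\cD(f)^{1/2}\qquad\text{for all }f,\varphi\in\cX .
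\]
\end{lemma}

\begin{proof}
Since $f(T,\cdot)=0$ and $(\vartheta m)'=\lambda m$,
\[
\int_0^Tf\,\partial_sf\,\vartheta m\,ds=-\tfrac12(\vartheta mf^2)\big|_{s=0}-\tfrac\lambda2\int_0^Tf^2m\,ds .
\]
Together with Assumption \ref{as_cover}, this proves the first claim. If $\lambda\ge2K+2$, then $\cD(f)\ge\nor f^2$. The Cauchy--Schwarz inequality for the nonnegative quadratic form $\cD$ gives
\[
|\ip\varphi{Lf}+\ip f{L\varphi}|\le2\cD(\varphi)^{1/2}\cD(f)^{1/2}.
\]
The second claim follows because $\nor{L\varphi}\le CD\nor\varphi_\cX$, and hence $\cD(\varphi)\le CD\nor\varphi_\cX^2$.
\end{proof}

For a critic $Q\in V+\cX$ and a bounded actor $U$, we write from now on
\[
e=Q-V,\qquad v=U-u^*,\qquad y=v+\cP e,\qquad R=\g^UQ,\qquad G=\partial_aH(U,Q).
\]
Thus $y$ is the deviation of the actor from the linearized response $u^*-\cP e$. Suppressing $z$, we have
\begin{equation}\label{RG}
R=Le+(\ell(U)-\ell^*)\cdot Je+\zeta(U),\qquad G=\partial_a\zeta(U)+\partial_a\ell(U)\cdot Je .
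\end{equation}
Both $\zeta$ and $\partial_a\zeta$ vanish at $u^*$. Assumption \ref{as_ham} therefore gives
\begin{equation}\label{zeta}
\frac{|v|^2}{2K}\le\zeta(U)\le\frac K2|v|^2,\qquad|\partial_a\zeta(U)|\le K|v|,\qquad|y-v|\le K^2|Je| .
\end{equation}

\begin{lemma}[Pointwise bounds]\label{lem_point}
With $p=Je$, we have everywhere on $\Omega$
\[
|R-Le|\le C(|y|^2+|p|^2),\qquad|G|+|v|\le C(|y|+|p|),\qquad y\cdot G\ge\frac{|y|^2}{2K}-C|p|^4 .
\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{RG} and \eqref{zeta}. For the third, \eqref{secant} and \eqref{zeta} give
\[
y\cdot G\ge K^{-1}|v|^2-K^3|p||v|-K|y||p|\ge K^{-1}|y|^2-C|p|(|y|+|p|).
\]
Hence there is $C'=C'(K)$ such that $y\cdot G\ge|y|^2/(2K)$ wherever $|y|\ge C'|p|$.

At all other points $|v|\le C|p|$. Taylor expansion of \eqref{RG} about $u^*$ then yields
\[
G=Mv+\partial_a\ell(u^*)\cdot p+O(|v|^2+|v||p|)=My+O(|p|^2).
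\]
So $y\cdot G\ge K^{-1}|y|^2-C|y||p|^2$, and Young's inequality finishes the proof.
\end{proof}

The lemma requires no smallness of $p$. Its remainder is of fourth order in $p$, which is the order that Lemma \ref{lem_gn} converts into $\nor e^2$.

\begin{proposition}[Joint coercivity]\label{prop_key}
For each $S\ge1$ there are $\chi\ge1$, $\lambda_0$ and $C_S$, depending only on $K$ and $S$, such that the following holds. Let $\lambda\ge\lambda_0$ and $\nor e_\cX\le S$, let $U$ be bounded, and put $\cI=\cD(e)+\nor y^2$. Then $\cI\ge\nor e^2+\nor y^2$ and
\begin{align}
2\ip eR-2\chi\ip yG&\le-\cI,\label{key1}\\
|\ip\varphi R|&\le C_S\nor\varphi_\cX\big(D\cI^{1/2}+\cI\big)\quad\text{for all }\varphi\in\cX,\label{key2}\\
\nor{Je}^2+\nor v^2+\nor G^2&\le C_S\big(\cI^{1/2}+\cI\big).\label{key3}
\end{align}
\end{proposition}

\begin{proof}
Lemmas \ref{lem_gn} and \ref{lem_point} give
\begin{align*}
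\ip eR&\le-\cD(e)+C\sup|e|\,\nor y^2+C\nor e\,\big\lVert\,|Je|^2\big\rVert\le-\cD(e)+CS\nor y^2+CS\nor e^2,\\
\ip yG&\ge\frac1{2K}\nor y^2-CS^2\nor e^2 .
\end{align*}
With $\chi=2K(CS+1)$, these imply
\[
\ip eR-\chi\ip yG\le-\cD(e)-\nor y^2+C'S^3\nor e^2
\]
for some $C'=C'(K)$. Take $\lambda_0=2K+2+4C'S^3$. By Lemma \ref{lem_diss}, the last term is at most $\cD(e)/2$, and $\cD(e)\ge\nor e^2$. This proves \eqref{key1}.

Since $\mu$ is a probability measure, Lemma \ref{lem_gn} also gives $\nor{Je}^2\le CS\nor e\le CS\cI^{1/2}$. Now \eqref{key2} and \eqref{key3} follow from Lemmas \ref{lem_diss} and \ref{lem_point}.
\end{proof}

The next lemma transfers Assumption \ref{as_rep} to finite networks. Define the feature vectors at step $j$ by
\[
\varphi_j=N^{-1/2}(\eta\sigma_{\xi^i_j})_{i\le N},\qquad\psi_j=N^{-1/2}(\sigma_{\tilde\xi^i_j})_{i\le N}.
\]
For $\sh\in(\R^k)^N$, write $\sh\cdot\psi_j=\sum_i\sh^i\psi^i_j$. Let $u^\circ=u^*+\cP(V-\overline g)$, so that $\nor{u^\circ}_A\le2K^2$.

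\begin{lemma}[Initial features]\label{lem_init}
With probability at least $1-\kappa/3$, we have $N^{-1}\sum_i|w_0^i|^8\le C$, and there are $\sq^*\in\R^N$, $\sh^*\in(\R^k)^N$ and a linear map $\Pi:\R^N\to(\R^k)^N$ such that $|\sq^*|\le K$, $|\sh^*|\le2K^2$, $\nor\Pi_{\rm op}\le K$ and
\[
\nor{V-\overline g-\sq^*\cdot\varphi_0}+\nor{u^\circ-\sh^*\cdot\psi_0}+\sup_{|\sq|\le1}\nor{\cP(\sq\cdot\varphi_0)-(\Pi\sq)\cdot\psi_0}\le CN^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $\B_N$, $\A_N$ and $\mathcal C_N$ be the averages over the initial neurons of the rank-one operators $F\otimes F$ on $L^2(\mu)$, with $F=\eta\sigma_\xi$, $F=\sigma_{\tilde\xi}$ and $F=\cP(\eta\sigma_\xi)$ respectively. Their means are $\B$, $\A$ and an operator $\mathcal C$. In each case $\E\nor F^4\le C$, so the mean square Hilbert--Schmidt deviation is at most $C/N$. By Markov's inequality, with probability $1-\kappa/3$ the moment bound holds and all three deviations have operator norm at most $\delta_N^2:=CN^{-1/2}$. This bound is unchanged when $\A_N$ and $\A$ act on each of $k$ coordinates.

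For $F\in L^2(\mu;\R^k)$, Assumption \ref{as_rep} gives
\[
\ip F{\mathcal CF}^{1/2}=\sup_{\nor f_B\le1}\ip F{\cP f}\le K\sup_{\nor u_A\le1}\ip Fu=K\ip F{\A F}^{1/2}.
\]
Hence $\mathcal C_N\preceq K^2(\A_N+2\delta_N^2)$. In the same way,
\[
(V-\overline g)\otimes(V-\overline g)\preceq K^2(\B_N+\delta_N^2),\qquad u^\circ\otimes u^\circ\preceq4K^4(\A_N+\delta_N^2).
\]

Now suppose that bounded operators satisfy $\mathsf T\mathsf T^*\preceq\varrho^2\mathsf M$, where $\mathsf M=\mathsf S\mathsf S^*+\delta^2$. Then $\nor{\mathsf M^{-1/2}\mathsf T}_{\rm op}\le\varrho$. So $\Pi=\mathsf S^*\mathsf M^{-1}\mathsf T$ has norm at most $\varrho$, and $\mathsf T-\mathsf S\Pi=\delta^2\mathsf M^{-1}\mathsf T$ has norm at most $\varrho\delta$. Taking $\mathsf T\sq=\cP(\sq\cdot\varphi_0)$ and $\mathsf S\sh=\sh\cdot\psi_0$ gives the required $\Pi$. The two rank-one inequalities give $\sq^*$ and $\sh^*$ by the same argument.
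\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_flow}}]
By \eqref{embed} and \eqref{RG}, the vector field in \eqref{flow} is Lipschitz in $(e,U)$ on bounded subsets of $\h_B\times\h_A$. There is thus a unique maximal solution, which is global unless it becomes unbounded in finite time.

\emph{Energy estimate.} Choose $S\geq1$ so that $\nor e_B^2\le K^2+3$ implies $\nor e_\cX\le S$, and take $\chi,\lambda_0$ from Proposition \ref{prop_key}. Put $r_t=\alpha_t/\omega_t$ and
\[
E_t=\nor{e_t}_B^2+\frac\chi{r_t}\nor{y_t}_A^2 .
\]
Since $y_0=-u^\circ$, we have $E_0\le K^2+1$ when $C_0$ is large. As long as $E_t\le K^2+3$, we have $\nor{y_t}_A\le C\sqrt{r_t}$, and \eqref{key2} gives
\begin{equation}\label{speed}
\nor{\dot e_t}_B=\omega_t\sup_{\nor\varphi_B\le1}\ip\varphi{R_t}\le C\omega_t\big(D\cI_t^{1/2}+\cI_t\big).
\end{equation}
Using $\dot r\ge0$, $\dot y=-\alpha\A G+\cP\dot e$ and \eqref{key1}, we obtain
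\begin{align*}
\dot E&\le2\omega\ip eR-2\chi\omega\ip yG+\frac{2\chi}r\ip y{\cP\dot e}_A\\
&\le-\omega\cI+\frac{C\omega}{\sqrt r}\big(D\cI^{1/2}+\cI\big)\le-\frac\omega2\cI+CD^2\frac{\omega^2}\alpha .
\end{align*}
The last step uses Young's inequality and $r\ge C_0$. For $C_0$ large enough, integration gives
\begin{equation}\label{energy}
E_t+\frac12\int_0^t\omega\,\cI\le K^2+2 .
\end{equation}
By continuity, $E_t$ never reaches $K^2+3$. The solution is therefore global and \eqref{energy} holds for all $t$. This proves the integral bound.

\emph{The critic.} For large $t$, define $t^-$ by $\int_{t^-}^t\omega=1$. Then $t^-\to\infty$, so $\eps_t:=\int_{t^-}^t\omega\,\cI\to0$. Choose $t'\in[t^-,t]$ with $\cI_{t'}\le\eps_t$. By \eqref{speed},
\begin{equation}\label{window}
\int_{t'}^t\nor{\dot e}_B\le C\big(D\eps_t^{1/2}+\eps_t\big)\to0 .
\end{equation}
Since $\nor{e_{t'}}^2\le\eps_t$, it follows that $\nor{e_t}\to0$. Lemma \ref{lem_gn} then gives $\nor{Je_t}\to0$. The functions $e_t$ are bounded in $\cX$ and $\mu$ has full support, so $e_t\to0$ locally uniformly on $\overline\Omega$. Interpolation in $x$ extends this to three spatial derivatives.

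\emph{The actor.} Let $\Lambda_t=\int\big(\zeta(U_t)+(\ell(U_t)-\ell^*)\cdot Je_t\big)d\mu$. By \eqref{zeta},
\[
\frac1{4K}\nor v^2-C\nor{Je}^2\le\Lambda\le C\big(\nor v^2+\nor{Je}^2\big).
\]
In particular $\Lambda_{t'}\to0$, by \eqref{key3}. Since $\nor{Je}\le S$, there is $C'$ with $C'+\Lambda\ge1+\nor v^2/(4K)$. As $\A\succeq0$,
\[
\dot\Lambda=-\alpha\ip G{\A G}+\ip{\ell(U)-\ell^*}{J\dot e}\le C\nor v\,\nor{\dot e}_B\le C(C'+\Lambda)\nor{\dot e}_B .
\]
Gronwall's inequality on $[t',t]$ and \eqref{window} give $\limsup_{t\to\infty}\Lambda_t\le0$. Hence $\nor{v_t}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_sgd}}]
Condition on an initialization for which Lemma \ref{lem_init} holds. Put $r=\alpha/\omega=D^2/\eps^2$ and $\delta=\eps^2/D$. Since $\beta\ge\frac12$, the condition on the width implies $N^{-1/4}\le\delta$ once $C_1\ge1$.

Rescale the outer weights by $\sq=N^{1/2-\beta}(q^i)_i$ and $\sh=N^{1/2-\beta}(h^i)_i$. Then $Q_j=\overline g+\sq_j\cdot\varphi_j$ and $U_j=\sh_j\cdot\psi_j$, and \eqref{sgd} gives exactly
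\[
\sq_{j+1}-\sq_j=\omega\,(R_j\varphi_j)(Z_j),\qquad\sh_{j+1}-\sh_j=-\alpha\,(\psi_j\otimes G_j)(Z_j).
\]
Let $\Delta_j=\max_i\big(|\xi^i_j-\xi^i_0|+|\tilde\xi^i_j-\tilde\xi^i_0|\big)$. If $\Delta_j\le1$, the empirical moment bound gives $\nor{\sq\cdot\varphi_j}_\cX\le C|\sq|$ for all $\sq$, and the mean value theorem gives
\begin{equation}\label{drift}
|\varphi_j-\varphi_0|+|J\varphi_j-J\varphi_0|+|\psi_j-\psi_0|\le C\Delta_j|\bar z| .
\end{equation}

\emph{Step 1: a stopping time.} Set $\overline E=3(K^2+2)/\kappa$. Choose $S\ge1$ so that $\Delta_j\le1$ and $|\sq_j-\sq^*|^2\le\overline E$ imply $\nor{e_j}_\cX\le S$. Take $\chi,\lambda_0$ from Proposition \ref{prop_key}, and define
\[
\sy_j=\sh_j-\sh^*+\Pi\sq_j,\qquad E_j=|\sq_j-\sq^*|^2+\frac\chi r|\sy_j|^2 .
\]
For $C_0$ large, $E_0\le K^2+1$. Let $\mathfrak n$ be the smaller of $n$ and the first $j$ at which $E_j>\overline E$ or $\Delta_j>\delta/D$.

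Let $j<\mathfrak n$. Since $y_j=\sh_j\cdot\psi_j-u^\circ+\cP(\sq_j\cdot\varphi_j)$, Lemma \ref{lem_init} and \eqref{drift} give
\begin{equation}\label{approx}
\nor{e_j-(\sq_j-\sq^*)\cdot\varphi_j}+\nor{y_j-\sy_j\cdot\psi_j}\le C\delta .
\end{equation}
Note that $\sh_j$ cancels in the second difference. We also have $|\sy_j|+|\sh_j|\le C\sqrt r$, and so $\sup|y_j|\le C\sqrt r$. Lemma \ref{lem_point} and $\nor{Le_j}\le CD$ then yield
\begin{equation}\label{Rbound}
\nor{R_j}\le C\big(D+\sqrt r\,\cI_j^{1/2}\big).
\end{equation}

\emph{Step 2: the expected change in energy.} Let $\E_j$ denote expectation over $Z_j$. For $j<\mathfrak n$, expanding the squares and omitting the index $j$ gives
\[
\frac{\E_jE_{j+1}-E_j}\omega\le2\ip{(\sq-\sq^*)\cdot\varphi}R-2\chi\ip{\sy\cdot\psi}G+\frac{2\chi}r\ip{(\Pi^*\sy)\cdot\varphi}R+C\omega\nor R^2+C\alpha\nor G^2 .
\]
By \eqref{key1} and \eqref{approx}, the first two terms sum to at most $-\cI+C\delta(\nor R+\nor G)$. By \eqref{key2}, the third is at most $Cr^{-1/2}(D\cI^{1/2}+\cI)$. Our parameters satisfy
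\[
\delta D=\eps^2,\qquad\delta\sqrt r=\frac D{\sqrt r}=\omega r=\alpha=\eps,\qquad\omega D^2=\eps^3 .
\]
Using \eqref{Rbound} and \eqref{key3}, which also gives $\nor G\le C(1+\cI)$, we conclude that
\[
\frac{\E_jE_{j+1}-E_j}\omega\le-\cI_j+C\big(\eps\cI_j+\eps\cI_j^{1/2}+\eps^2\big)\le-\frac12\cI_j+C_0\eps^2
\]
for $C_0$ large enough. This fixes $C_0$. Since $C_0\eps^2\omega n\le1$, summation up to $\mathfrak n$ gives
\begin{equation}\label{stopped}
\E\Big[E_{\mathfrak n}+\frac\omega2\sum_{j<\mathfrak n}\cI_j\Big]\le K^2+2 .
\end{equation}
With probability at least $1-\kappa/3$, the quantity in brackets is at most $\overline E$.

\emph{Step 3: the inner weights.} Let $\Theta=\sum_{j<\mathfrak n}\big(\omega|R_j(Z_j)|+\alpha|G_j(Z_j)|\big)|\bar Z_j|$. By \eqref{sgd}, $|q_j^i|+|h_j^i|\le CN^{\beta-1}\Theta$ for all $j\le\mathfrak n$. The update of each inner weight carries a factor $q_j^i$ or $h_j^i$, so
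\[
\Delta_{\mathfrak n}\le CN^{2\beta-2}\Theta^2 .
\]
By the Cauchy--Schwarz inequality, \eqref{key3}, \eqref{Rbound} and \eqref{stopped},
\[
\E\,\Theta\le D\,\E\sum_{j<\mathfrak n}\big(\omega\nor{R_j}+\alpha\nor{G_j}\big)\le CD\alpha\,\E\sum_{j<\mathfrak n}(1+\cI_j)\le CD\alpha\Big(n+\frac1\omega\Big)\le CD^3\eps^{-4}.
\]
With probability at least $1-\kappa/3$, we therefore have $\Delta_{\mathfrak n}\le CN^{2\beta-2}D^6\eps^{-8}$. For $C_1$ large, this is at most $\eps^2/D^2=\delta/D$.

\emph{Step 4: conclusion.} The events of Lemma \ref{lem_init} and of Steps 2 and 3 all hold with probability at least $1-\kappa$. On their intersection neither stopping condition is met at $\mathfrak n$, so $\mathfrak n=n$. Thus $\nor{e_j}_\cX\le S$ for $j<n$, and
\[
\frac1n\sum_{j<n}\cI_j\le\frac{2\overline E}{\omega n}\le C\eps^2 .
\]
The theorem follows from $\nor{e_j}^2\le\cI_j$, \eqref{key3} and Jensen's inequality.
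\end{proof}

In the remaining proofs the dimension is fixed, and constants may depend on all the data.

\begin{lemma}[Smooth functions are representable]\label{lem_ridge}
Let $\Omega$ be as in case (B), and let $\sigma$ be bounded, continuous and non-constant. Let $\pi_l(d\xi)\propto(1+|\xi|)^{-l}d\xi$ with $l>d+2$, and let $j>l+d+2$ be even. Then every $f\in C^j(\overline\Omega)$ has the form $\int q(\xi)\sigma_\xi\,d\pi_l$ with $\nor q_{L^2(\pi_l)}\le C\nor f_{C^j}$.
\end{lemma}

\begin{proof}
Since $\sigma$ is not a polynomial, its distributional Fourier transform is not supported at the origin. We may therefore choose a complex-valued $\upsilon\in C_c^\infty(\R\setminus\{0\})$ with
\[
\int\sigma(t)\int e^{-\mathrm i\tau t}\,\upsilon(\tau)\,|\tau|^{-d-1}\,d\tau\,dt=1 .
\]
Extend $f$ to a $C^j$ function supported in a fixed ball, with comparable norm, and write $f(z)=\int F(w)e^{\mathrm iw\cdot z}dw$. Each derivative of $F$ is $O(\nor f_{C^j}(1+|w|)^{-j})$. Define
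\[
\mathsf r(w,\mathsf b)=\int F(\tau w)\,\upsilon(\tau)\,e^{-\mathrm i\tau\mathsf b}\,d\tau .
\]
Integrating by parts $j/2$ times gives $|\mathsf r(\xi)|\le C\nor f_{C^j}(1+|\xi|)^{-j/2}$, which is integrable on $\R^{d+2}$. Substitute $t=w\cdot z+\mathsf b$ and integrate first in $w$:
\[
\int\mathsf r(\xi)\sigma_\xi(z)\,d\xi=\int\sigma(t)\int e^{-\mathrm i\tau t}\upsilon(\tau)\int F(\tau w)e^{\mathrm i\tau w\cdot z}\,dw\,d\tau\,dt=f(z).
\]
Let $q$ be the real part of $\mathsf r$ divided by the density of $\pi_l$. Then $\nor q_{L^2(\pi_l)}^2\le C\nor f_{C^j}^2\int(1+|\xi|)^{l-j}d\xi$, and the integral is finite.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_smooth}}]
The implicit function theorem, applied to $\partial_a\ell\cdot JV+\partial_ac=0$, shows that $u^*\in C^{6d+22}(\overline\Omega)$. The same regularity holds for $\ell^*$ and for the coefficients of $\cP$. Coverage follows from \eqref{fp}, because $f^2$ and its gradient vanish on $\partial\cO$ for $f\in\cX$.

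Dividing $V-\overline g$ by $T-s$ and then by $\eta_0$ costs one derivative each time, so $(V-\overline g)/\eta\in C^{6d+22}(\overline\Omega)$. Lemma \ref{lem_ridge} with $l=5d+19$ gives $V-\overline g\in\h_B$. With $l=d+3$, it shows that $C^{2d+6}(\overline\Omega;\R^k)$ embeds continuously in $\h_A$, so $u^*\in\h_A$.

Finally, $\E_\pi|\xi|^{4d+16}<\infty$. This gives the moment bound of Assumption \ref{as_net}, and shows that $\h_B$ embeds continuously in $C^{2d+8}(\overline\Omega)$. Since $\cP$ has order two, it maps $\h_B$ boundedly into $\h_A$.
\end{proof}

For the last proof we use the Evans--Krylov theorem up to the boundary, in the following form (see \cite[Ch.~6]{Krylov}, \cite[Ch.~XIV]{Lieberman} and \cite{Wang}). Let $\mathsf F(\tau,x,\sv,p)$ be smooth, concave and globally Lipschitz in $(\sv,p)$, nonincreasing in $\sv$, and uniformly elliptic. Suppose that $|\mathsf F|+|\nabla_{\tau,x}\mathsf F|\le C(1+|\sv|+|p|)$. On a smooth bounded domain, the Cauchy--Dirichlet problem for $\partial_\tau\sv=\mathsf F(\tau,x,\sv,J\sv)$ with smooth compatible data has a unique solution of class $C^{1+\iota/2,2+\iota}$ up to the boundary, for some $\iota>0$. For time-independent boundary data and $\tau\geq1$, its norm on $[\tau,\tau+1]\times\overline\cO$ is bounded in terms of the data and of $\sup|\sv|$ on $[\tau-1,\tau+1]\times\overline\cO$.

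\begin{proof}[\textbf{Proof of Theorem \ref{thm_stat}}]
The point $\hat a(x,p)$ is the only critical point of $\ell\cdot p+c$, and it is a nondegenerate minimum. It is therefore smooth in $(x,p)$. Up to terms independent of $a$, the function $\tilde\ell\cdot p+\tilde c$ equals $\ell\cdot(\varsigma p)+c$, so its minimizer is $\hat a(x,\varsigma p)$.

Since $\nu s\partial_s=-\partial_\tau$, the lifted equation for $\widetilde V(s,x)=\sv(\tau,x)$ reads
\[
\partial_\tau\sv=\min_a\{\tilde\ell\cdot J\sv+\tilde c\}-\gamma\sv,\qquad\sv=\overline g\ \text{ when $\tau=0$ or $x\in\partial\cO$}.
\]
This problem does not involve $\nu$. Its right side satisfies the conditions just listed. The function $\overline g$ solves it for $\tau\le1$, so the data are compatible to all orders. It therefore has a classical solution.

By uniform ellipticity and boundedness of $\ell$, there is a function $\Upsilon=A_1-A_2e^{A_3x_1}\ge1$ on $\overline\cO$ with $\ell(x,a)\cdot J\Upsilon\le-1$ for all $a$. The same inequality holds for $\tilde\ell$. Comparison with $\overline g\pm C\Upsilon$ shows that $\sv$ is bounded. The estimate above and Schauder bootstrapping then bound every derivative of $\sv$ on $[0,\infty)\times\overline\cO$.

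For $\tau\ge2$, the function $f=\partial_\tau\sv$ vanishes on $\partial\cO$ and solves
\[
\partial_\tau f=\ell\big(x,\hat a(x,J\sv)\big)\cdot Jf-\gamma f .
\]
With $\gamma_0=1/\max\Upsilon$, the function $e^{-\gamma_0\tau}\Upsilon$ is a supersolution. Hence $|f|\le Ce^{-\gamma_0\tau}$. Interpolating on unit cylinders, every derivative of $f$ is $O(e^{-\gamma_0\tau/2})$. Thus $\sv(\tau,\cdot)$ converges in $C^\infty(\overline\cO)$ to a solution $V$ of \eqref{stat}.

In the variable $s$, these bounds say that $\partial_s^i\nabla_x^j\widetilde V=O(s^{\gamma_0/(2\nu)-i})$ for $i\ge1$ and $j\ge0$. Take $\nu\le1$ with $\gamma_0/(2\nu)>6d+24$. Then $\widetilde V\in C^{6d+24}(\overline\Omega)$ and $\widetilde V(0,\cdot)=V$. The lifted coefficients are smooth on $\overline\Omega\times\R^k$, because $\varsigma=1$ near $s=0$. Since $J\widetilde V$ is bounded, Assumption \ref{as_stat} gives Assumption \ref{as_ham} with minimizer $\hat a(x,\varsigma J\widetilde V)$. Proposition \ref{prop_smooth} gives the remaining assumptions. Part 1 now follows from Theorem \ref{thm_flow}, since $\overline\Omega$ is compact.

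For part 2, let $e=\widehat Q-\widetilde V$. On the event of Theorem \ref{thm_sgd}, $\nor e_\cX\le C_1$ and $\nor e\le C_1\eps$. As $\lambda/\nu\ge1$, every ball of radius $\varrho\le1$ centered in $\overline\Omega$ has $\mu$-measure at least $\varrho^{d+\lambda/\nu}/C$. Since $e$ is Lipschitz, it follows that
\[
(\sup|e|)^{d+2+\lambda/\nu}\le C\nor e^2\le C\eps^2 .
\]
Interpolation with the bound on four spatial derivatives gives $\nor{e(0,\cdot)}_{C^2}\le C(\sup|e|)^{1/2}$, which proves the claim.
\end{proof}

\end{document}
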